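\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Learning Non-Gaussian SEMs at the Oracle Rate,\\ and Why the Noise Law Need Not Be Known}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
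\maketitle

\begin{abstract}
How many samples are needed to learn a linear structural equation model (SEM) with a given non-Gaussian noise law, and how much is gained by knowing that law? We answer both questions for high-dimensional models with bounded in-degree and bounded total outgoing weight. Let $\eta(b)$ be the squared Hellinger distance between two independent noise variables and the same pair joined by an edge of weight $b$. When all weights have magnitude at least $b$, the sample complexity of recovering a graph on $d$ vertices is of order $(\log d)/\eta(b)$. The lower bound holds for an oracle that is told the noise laws and the causal order. The upper bound is attained by one estimator that is told neither. It holds for all non-Gaussian densities that satisfy a mild growth condition, the laws and scales may differ between vertices, and there is no assumption on moments, faithfulness or the condition number. The dependence on $b$ is $b^{-2}$ for Laplace noise and $b^{-1}$ for exponential or Cauchy noise, against $b^{-4}$ for equal-variance Gaussian noise. The proof rests on a sharp Hellinger form of the Darmois--Skitovich theorem: under non-Gaussian noise, the direction of a weak edge is as easy to detect as its presence.
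\end{abstract}

\section{Introduction}

A structural equation model (SEM) describes a random vector $X=(X_1,\dots,X_d)^\top$ by writing each coordinate in terms of its direct causes and a noise term. The linear model is
\begin{equation}\label{eq:sem}
X=\Lambda X+N,
\end{equation}
where $N_1,\dots,N_d$ are independent and $\Lambda_{ij}\ne0$ exactly when $j\to i$ is an edge of a directed acyclic graph (DAG) $\cG$. The law of $X$ determines $\cG$ when the noise is non-Gaussian \citep{shimizu06}, and also when it is Gaussian with equal variances \citep{peters14}. These theorems do not say how the amount of data required depends on the noise.

\paragraph{Using the noise law.}
\citet{shah26} ask whether knowledge of the noise law can be turned into better structure recovery. For i.i.d.\ noise with a known density, they order the variables by a likelihood-based conditional risk. They prove population-level correctness and observe gains in simulations, which vary greatly from one law to another. They leave two problems open: a finite-sample theory, and a method for unknown noise.

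A worst-case bound over a class of noise laws cannot explain such gains, because it is set by the least informative member of the class. What is needed is the best possible sample size \emph{for each law}, together with the price of not knowing the law.

\paragraph{Results.}
Let $U,U'$ be independent noise variables of unit scale, let $h$ be the Hellinger distance, and put
\[
\eta(b)=h^2\big(\mathrm{law}(U,U'),\ \mathrm{law}(U,U'+bU)\big).
\]
An oracle that knows the noise law and the causal order needs on the order of $(\log d)/\eta(b)$ samples to decide which of $d/2$ given edges of weight $b$ are present (Proposition~\ref{prop:lower}). We show that this simplest obstruction is the only one. For in-degree at most $q$ and large $d$, an estimator that knows neither the noise nor the order recovers the whole graph from
\[
O\!\left(\frac{q\log d}{\eta(b)}\right)
\]
samples (Theorem~\ref{thm:main} and Corollary~\ref{cor:rate}). The constant depends on the noise laws and on a bound for the total weight leaving a vertex. It does not depend on $b$, $d$, $q$ or the conditioning of $I-\Lambda$.

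So the shape of the noise changes the sample complexity by powers of $b$ (Table~\ref{tab:rates}), while knowledge of that shape is worth only a constant factor when the in-degree is bounded and the dimension is high. The sharp rate uses a growth condition that is met by every density with finite Fisher information and by the usual densities with jumps or poles. Without it, the same estimator still succeeds with $O(qb^{-2}\log d)$ samples for every non-Gaussian density. The results are information-theoretic, and we make no claim about running time.

\paragraph{Paper organization.}
Earlier work is discussed in Section~\ref{sec:related} and the model is defined in Section~\ref{sec:notation}. Section~\ref{sec:main} contains the estimator and the theorems, and Section~\ref{sec:examples} evaluates the rate for specific laws. Proofs are in the appendices.

\section{Related Work}\label{sec:related}

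For Gaussian noise with equal variances, the order can be read from conditional variances \citep{ghoshal18,chen19}. \citet{gao22} obtain the optimal order $q\log(d/q)$ for well-conditioned models with fixed edge strength. \citet{daskalakis25} replace the condition number by the largest sum of squared weights leaving a vertex, and show that this quantity must appear. We follow them in bounding outgoing weights. They also prove a lower bound of order $b^{-4}\log d$. Since $\eta(b)\asymp b^2$ for Gaussian noise, our conclusion is false for that law.

For non-Gaussian noise, \citet{shimizu06} find the rows of $I-\Lambda$ by independent component analysis and match them to vertices using acyclicity. \citet{shimizu11} recognize a source by its independence from regression residuals. Our estimator uses both ideas. High-dimensional guarantees are given by \citet{wang20}, under moment conditions and parental faithfulness, and by \citet{oh25}, who obtain the optimal order $q\log(d/q)$ for sub-Gaussian noise without faithfulness. \citet{oh26} treat feedback, and \citet{gnecco21} use extreme values to order variables with heavy-tailed noise. To our knowledge, earlier work does not determine the optimal dependence on edge strength as a function of the noise law.

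It is classical that Hellinger distances govern testing and estimation \citep{lecam73}, and that singularities of a density give rates faster than $n^{-1/2}$ \citep{ih81}. The closest work in spirit is that of \citet{compton25}, who study when the two-point testing rate for a location parameter is attainable with unknown noise. Our test statistic combines two existing ideas: measuring dependence by the Hellinger distance \citep{geenens22}, and maximizing over contingency tables \citep{heller16}. Quantizing a likelihood ratio while preserving the Hellinger distance is studied by \citet{pensia24}.

From the theory of characterizations we use the following form of the Darmois--Skitovich theorem \citep[Chapter~3]{klr73}, which needs no moments. If $A_1,A_2$ are independent and $a_1A_1+a_2A_2$ is independent of $b_1A_1+b_2A_2$, then $A_j$ is Gaussian or constant whenever $a_jb_j\neq0$. Our main technical result, Theorem~\ref{thm:ds}, is a quantitative version that is sharp for each noise law.

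\section{Notation}\label{sec:notation}

For probability measures $P,Q$, let $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the following standard facts freely. The metric $h$ dominates total variation and does not increase under measurable maps. Its square is jointly convex and subadditive over products. If two joint laws share a marginal, their squared distance is the average squared distance between the conditional laws. For a partition $\cJ$, we write $h_\cJ(P,Q)$ for the distance between the vectors of cell probabilities. We write $F_t$ for the law $F$ shifted by $t$, and $\|A\|_2=(\E A^2)^{1/2}$.

Let $\ell_p(A)$ be the length of the shortest closed interval that contains $A$ with probability at least $p$. If $A,A'$ are independent, conditioning on $A'$ gives
\begin{equation}\label{eq:spread}
\ell_p(A+A')\ge \ell_p(A).
\end{equation}

Throughout, $\cF$ is a weakly compact set of laws on $\R$. Each member has a density, is non-Gaussian, and is normalized to have median $0$ and $\ell_{1/2}=1$. Any finite set of normalized non-Gaussian densities qualifies. By compactness, $\cF$ is tight and its distribution functions are uniformly equicontinuous.

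\begin{definition}[Model class]
The class $\cM(\cF,q,\tau)$ consists of the models \eqref{eq:sem} with the following properties.
\begin{enumerate}
\item $N_i=\mu_i+s_iU_i$, where $U_i\sim F_i\in\cF$, and $\mu_i\in\R$ and $s_i>0$ are arbitrary.
\item Every vertex has at most $q$ parents.
\item The standardized weights $\lambda_{ij}=\Lambda_{ij}s_j/s_i$ satisfy $1+\sum_i|\lambda_{ij}|\le\tau$ for every $j$.
\end{enumerate}
The subclass $\cM_b(\cF,q,\tau)$ also requires $|\lambda_{ij}|\ge b$ on every edge.
\end{definition}

The i.i.d.\ setting corresponds to $\cF=\{F\}$ with a common location and scale, so that $\lambda=\Lambda$. The class allows exact path cancellations. It also allows exponentially large total effects: a chain with all weights equal to $2$ has $\tau=3$. We observe $n\ge3$ independent copies of $X$, and take $d\ge2$, $q\ge1$ and $0<b\le1$.

\section{Structure Learning at the Edge-Detection Rate}\label{sec:main}

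We first compute what an oracle needs. We then prove a two-variable inequality, and build from it an estimator that matches the oracle.

\subsection{The Information in One Edge}

\begin{definition}[Edge information]
The shift modulus of $F$ is $\omega_F(t)=h(F,F_t)$. The edge information of $\cF$ and its tail part are
\[
\eta(b)=\inf_{F,G\in\cF}\int\omega_F(bx)^2\,G(dx),
\qquad
\eta_0(b)=\inf_{G\in\cF}\int\min(1,b^2x^2)\,G(dx).
\]
\end{definition}

For a single law, $\eta$ is the quantity in the introduction. It is large when the noise of the child has a sharp feature, so that small shifts are visible. It is also large when the noise of the parent has heavy tails, so that the shift is sometimes large.

\begin{proposition}[Oracle lower bound]\label{prop:lower}
Let $\tau\ge2$, $\eta(b)<1$ and $0<\delta\le1/2$. Suppose an estimator is given the noise laws and a topological order, and recovers $\cG$ with probability at least $1-\delta$ throughout $\cM_b(\cF,q,\tau)$. Then
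\[
n\ge\frac1{2\eta(b)}\log\frac{\lfloor d/2\rfloor}{8\delta}.
\]
\end{proposition}

We call $\cF$ \emph{regular} if its moduli decay at least like a power:
\begin{itemize}
\item[(R)] There are $C_\omega,\gamma>0$ such that $\omega_F(\theta t)\le C_\omega\theta^\gamma\omega_F(t)$ for all $F\in\cF$ and $\theta,t\in(0,1]$.
\end{itemize}
This holds, for example, if $\omega_F(t)\asymp t^\gamma$ near zero. It requires neither moments nor continuity of the density.

Our tests bin the data, so we also record how many bins are needed to see a shift. Let $k(\eps)$ be the least $k$ such that, for every $F\in\cF$ and $t\in\R$, some partition $\cJ$ of $\R$ into at most $k$ intervals satisfies
\begin{equation}\label{eq:bins}
h_\cJ(F,F_t)\ge\tfrac12\omega_F(t)-\eps .
\end{equation}

\begin{lemma}[Properties of the modulus]\label{lem:modulus}
The following hold for $F\in\cF$, with constants depending only on $\cF$.
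\begin{enumerate}
\item[(i)] $\omega_F$ is even and subadditive, and $c\min(1,|t|)\le\omega_F(t)\le\sqrt2$. Hence $\eta(b)\gtrsim\eta_0(b)\gtrsim b^2$.
\item[(ii)] Under (R), $\omega_F(x)\le C\omega_F(y)$ whenever $|x|\le|y|$, and $k(\eps)<\infty$ for all $\eps>0$.
\item[(iii)] Let $f$ be the density of $F$. If $(f-f_t)/(f+f_t)$, with $0/0=0$, consists of a bounded number of monotone pieces, uniformly in $F$ and $t$, then $k(\eps)\le C\log(1/\eps)$ for $\eps\le1/2$.
\end{enumerate}
\end{lemma}

\subsection{The Direction Is as Visible as the Edge}

\begin{definition}[Binned dependence]
For real random variables $A,A'$, let
\[
D_m(A,A')=\sup_{\cJ,\cJ'}\ h_{\cJ\times\cJ'}\big(\mathrm{law}(A,A'),\ \mathrm{law}(A)\otimes\mathrm{law}(A')\big),
\]
where $\cJ,\cJ'$ range over partitions of $\R$ into at most $m$ intervals. Let $D_\infty$ be the same distance without binning.
\end{definition}

These quantities are unchanged by an invertible affine map of either argument.

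Suppose that $V=U+Z$, with $Z$ independent of $U$. A linear model in the opposite direction would make $U-aV$ independent of $V$ for some $a$. The next theorem measures how far from true this must be.

\begin{theorem}[Hellinger form of Darmois--Skitovich]\label{thm:ds}
For every $L>0$ there is $C=C(\cF,L)$ with the following property. Let $U\sim F\in\cF$. Let $Z$ be independent of $U$ and atomless, with median $0$ and $\ell_{1/8}(Z)\le L$. Put $V=U+Z$, and suppose that
\[
D_m(V,\,U-aV)\le\eps
\]
for some $a\in\R$ and $\eps\in(0,1/2]$.
\begin{enumerate}
\item[(a)] If $m\ge C\log(1/\eps)$, then $\E\min(1,Z^2)\le C\eps^2$.
\item[(b)] If (R) holds and $m\ge Ck(\eps)\log^2(1/\eps)$, then $\E\,\omega_F(Z)^2\le C\eps^2$.
\end{enumerate}
\end{theorem}

In the other direction, comparison with $F\otimes\mathrm{law}(Z)$ gives $D_\infty(V,Z)\le2\|\omega_F(Z)\|_2$. Thus, under (R),
\begin{equation}\label{eq:equiv}
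\inf_{a\in\R}D_\infty(V,\,U-aV)^2\ \asymp\ \E\,\omega_F(Z)^2,
\end{equation}
uniformly over all such $Z$. The right side is the squared Hellinger distance between the laws of $(Z,U)$ and $(Z,U+Z)$. It measures how well an oracle could detect that $Z$ has been added. By \eqref{eq:equiv}, a reverse model with any slope and any noise laws leaves a constant fraction of this evidence in place.

Uniformity in $Z$ is what removes the condition number. In the application, $U$ is a true noise variable, $V$ is a candidate residual, and $Z$ is an unknown combination of the other $d-1$ noises. Both $U$ and $V$ are sparse linear functions of $X$, however many noises $Z$ involves.

\subsection{Algorithm}

Let $\widehat D_m(w,u)$ be $D_m(w^\top X,u^\top X)$ computed under the empirical distribution. It depends only on ranks. For a confidence level $\delta\in(0,1)$, put
\[
\eps_m^2=C_0\,\frac{q\log(dn)+\log(1/\delta)+m^2\log n}{n}.
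\]

\begin{lemma}[Uniform concentration]\label{lem:uniform}
There is an absolute constant $C_0$ such that, for any law of $X$, the following holds with probability at least $1-\delta$. For all $m\ge2$, all $w,u$ with at most $2q+2$ nonzero entries, and all intervals $I$,
\[
\big|\widehat D_m(w,u)-D_m(w^\top X,u^\top X)\big|\le\eps_m,
\qquad
\big|\P_n(w^\top X\in I)-\P(w^\top X\in I)\big|\le\eps_3 .
\]
\end{lemma}

Call a vector \emph{sparse} if it has at most $q+1$ nonzero entries. A pair $(w,u)$ \emph{passes} if $\widehat D_m(w,u)\le\eps_m$ for all $m\ge2$. A sparse $w$ is \emph{pure} if, for every sparse $u$, there is an $a\in\R$ such that $(w,u-aw)$ passes. This imitates a property of a true noise variable: every linear function of $X$ is a multiple of it plus an independent remainder.

Purity alone does not suffice, since a sum of many small noise contributions can be almost Gaussian and appear pure. We exclude such sums by favouring residuals of small scale. Let $s^-(w)$ and $s^+(w)$ be the values of $\ell_{1/4}(w^\top X)$ and $\ell_{3/4}(w^\top X)$ under the empirical distribution.

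\begin{algorithm}[ht]
\caption{DAG recovery from pure residuals}\label{alg}
\begin{algorithmic}[1]
\Require samples; in-degree bound $q$; confidence level $\delta$; edge strength $b$ (used only in line 4)
\State $s_i^{\min}\gets\inf\{s^+(w): w\text{ sparse},\ w_i=1\}$ for each $i$
\State find the least positive integer $T$ for which there are pure vectors $w^1,\dots,w^d$ such that
\Statex \qquad $w^i_i=1$ and $s^-(w^i)\le Ts_i^{\min}$ for all $i$, and $(w^i,w^j)$ passes for all $i\ne j$
\State choose any such vectors and set $\widehat\Lambda_{ij}\gets\one\{i=j\}-w^i_j$
\State $\widehat\cG\gets\{j\to i:\ j\neq i,\ |\widehat\Lambda_{ij}|\,s^+(w^j)\ge(b/8)\,s^-(w^i)\}$
\State \Return $\widehat\Lambda$ and $\widehat\cG$ (zero and the empty graph if no $T$ exists)
\end{algorithmic}
\end{algorithm}

The algorithm uses neither $\cF$ nor $\tau$. Its possible outputs transform correctly when variables are shifted or rescaled, so it does not rely on the units of measurement.

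\subsection{Sample Complexity}

\begin{theorem}[Recovery at the oracle rate]\label{thm:main}
Let $\cF$ be regular. There is $C=C(\cF,\tau)$ such that, with $m_b=k(b/C)\log^2(e/b)$, the following holds whenever
\begin{equation}\label{eq:n}
n\,\eta(b)\ \ge\ C\big\{q\log(dn)+\log(1/\delta)+m_b^2\log n\big\}.
\end{equation}
For every model in $\cM(\cF,q,\tau)$, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\[
\max_{i,j}\ |\widehat\Lambda_{ij}-\Lambda_{ij}|\,s_j/s_i\le b/2 .
\]
If the model is in $\cM_b(\cF,q,\tau)$, then $\widehat\cG=\cG$ on the same event.

Without regularity, the same conclusions hold with $\eta_0(b)$ in place of $\eta(b)$ and $m_b=\log(e/b)$.
\end{theorem}

The term $m_b^2\log n$ pays for locating the informative features of the unknown density. It is added to $q\log d$ and does not multiply it, so it is negligible in high dimensions. Let $n^*$ be the least sample size at which some estimator recovers $\cG$ with probability at least $1-\delta$ throughout $\cM_b(\cF,q,\tau)$.

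\begin{corollary}[The sample complexity of each noise law]\label{cor:rate}
Let $\cF$ be regular and $\tau\ge2$. There are $c,C>0$, depending only on $\cF$ and $\tau$, such that whenever $\eta(b)<1$, $\delta\le1/100$ and $d\ge d_0(\cF,\tau,b)$,
\[
c\,\frac{\log(d/\delta)}{\eta(b)}\ \le\ n^*\ \le\ C\,\frac{q\log(d/\delta)}{\eta(b)} .
\]
The lower bound holds even if the noise laws and a topological order are known, and Algorithm~\ref{alg} attains the upper bound. Under the condition of Lemma~\ref{lem:modulus}(iii), one may take $\log d_0=\log^7(e/b)$, and both bounds hold for every $d\ge2$ after multiplying the upper one by $\log^7(e/b)$.
\end{corollary}

\section{Examples}\label{sec:examples}

Table~\ref{tab:rates} lists the rate for several laws, including the four simulated by \citet{shah26}. All of them satisfy (R) and the condition of Lemma~\ref{lem:modulus}(iii); see Appendix~\ref{app:examples}.

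\begin{table}[ht]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Noise law} & $\omega_F(t)^2$ as $t\downarrow0$ & $n^*/\log d$\\
\midrule
Laplace; Student-$t_\nu$ with $\nu>2$ & $t^2$ & $b^{-2}$\\
Student-$t_2$ & $t^2$ & $b^{-2}/\log(1/b)$\\
Student-$t_\nu$ with $\nu<2$ & $t^2$ & $b^{-\nu}$\\
Cauchy & $t^2$ & $b^{-1}$\\
Exponential; uniform & $t$ & $b^{-1}$\\
Gamma with shape $\alpha<2$ & $t^\alpha$ & $b^{-\alpha}$\\
Half-Cauchy & $t$ & $b^{-1}/\log(1/b)$\\
\bottomrule
\end{tabular}
\caption{Optimal sample complexity up to constants, for fixed $q,\tau,\delta$, small $b$ and $d\ge d_0$. One estimator attains every row.}
\label{tab:rates}
\end{table}

The exponential and Cauchy laws are the two for which \citet{shah26} show that bottom-up conditional risk fails. Statistically, both are much easier than Laplace noise. Top-down conditional risk is correct at the population level, but it can need the square of the optimal sample size, even though it is given the density.

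\begin{proposition}[Conditional risk is not rate-optimal]\label{prop:risk}
Let $X_1=N_1$ and $X_2=bX_1+N_2$, with i.i.d.\ noise of density $f$. Select as the source the variable with the smaller empirical mean of $-\log f(X_i)$. Let $b\to0$ and $n\to\infty$. The error probability tends to $1/2$ if $f$ is Laplace and $nb^4\to0$, or if $f$ is Cauchy and $nb^2\to0$.
\end{proposition}

By Corollary~\ref{cor:rate}, $b^{-2}$ and $b^{-1}$ samples suffice for these two problems, up to logarithms. The risk comparison looks at one variable at a time, whereas most of the evidence about a weak edge lies in the joint law.

\section{Conclusion}

For sparse high-dimensional linear SEMs with regular non-Gaussian noise, the sample complexity is set by a two-variable quantity, the edge information $\eta(b)$. The causal order and the noise laws can both be unknown at the cost of a constant factor. The gains from heavy tails, jumps and poles are polynomial in the edge strength, and they are available without a model for the noise.

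Three questions remain. First, Algorithm~\ref{alg} searches over sparse linear forms and over partitions, and we do not know whether a practical method attains the same rate. Second, our bounds differ by a factor $q$, so they match only for bounded in-degree. Third, the constants come from a compactness argument. An explicit dependence on the distance from Gaussianity would describe the passage to the Gaussian case.

\appendix
\section{Proofs}

A tilde denotes an independent copy.

\subsection{Proof of Proposition~\ref{prop:lower}}

Take $F,G\in\cF$ with $\bar\eta=\int\omega_F(bx)^2G(dx)<1$. Form $\lfloor d/2\rfloor$ disjoint pairs of vertices. In each pair, give the first vertex noise $G$ and the second noise $F$. Independently for each pair, include an edge of weight $b$ from the first to the second with probability $1/2$. All these models lie in $\cM_b(\cF,q,\tau)$ and share their noise laws and a topological order.

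The two possible laws of a pair have Hellinger affinity $1-\bar\eta/2\ge e^{-\bar\eta}$. By Le Cam's inequality $\int\min(dP,dQ)\ge\frac12(\int\sqrt{dP\,dQ})^2$, the Bayes error for one pair is at least $e^{-2n\bar\eta}/4$. The posterior factorizes over pairs, so
\[
e^{-2\delta}\le1-\delta\le\exp\big(-\lfloor d/2\rfloor e^{-2n\bar\eta}/4\big).
\]
Rearrange, and let $\bar\eta$ tend to $\eta(b)$. \qed

\subsection{Proof of Lemma~\ref{lem:modulus}}

(i) The metric $h$ is translation invariant, so $\omega_F$ is even and subadditive. Choose $K$ with $F[-K,K]\ge3/4$ for all $F\in\cF$. For $|t|>2K$ we have $F_t[-K,K]\le1/4$, hence $\omega_F(t)\ge1/2$. Subadditivity gives $\omega_F(t)\ge1/(2\lceil3K/|t|\rceil)$ for all $t\neq0$. Finally, $\ell_{1/2}=1$ implies $G(|x|>1/4)\ge1/2$, so $\eta_0(b)\ge b^2/32$.

(ii) The first claim follows from (R) if $|y|\le1$, and from (i) otherwise. By tightness, (R) and the Fr\'echet--Kolmogorov criterion, the square roots of the densities form a totally bounded subset of $L^2$. So there is $k_0$ such that every $F\in\cF$ is within $\eps/4$, in $h$, of a law $G$ whose density is a step function with at most $k_0$ pieces. Let $\cJ$ consist of at most $2k_0$ intervals on which the densities of $G$ and $G_t$ are both constant. Then $h_\cJ(G,G_t)=h(G,G_t)$, and therefore $h_\cJ(F,F_t)\ge\omega_F(t)-\eps$.

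(iii) Put $r=(f-f_t)/(f+f_t)$ and $\nu=(F+F_t)/2$. Then
\[
\omega_F(t)^2=\int2\big(1-\sqrt{1-r^2}\big)\,d\nu,
\qquad\text{and}\qquad r^2\le2\big(1-\sqrt{1-r^2}\big)\le2r^2.
\]
The same formula gives $h_\cJ(F,F_t)^2$ when $r$ is replaced by its $\nu$-average on each cell. Cut each monotone piece into $O(\log(1/\eps))$ intervals, on each of which either $|r|\le\eps$, or $r$ has constant sign and $\inf|r|\ge0.9\sup|r|$. Then
\[
h_\cJ(F,F_t)^2\ge0.81\Big(\int r^2d\nu-\eps^2\Big)\ge\tfrac14\omega_F(t)^2-\eps^2,
\]
which implies \eqref{eq:bins}. \qed

We record one consequence. If $A$ has median zero, then $|A-\tilde A|\ge|A|$ with conditional probability at least $1/2$ given $A$. Hence
\begin{equation}\label{eq:sym}
\E\,\omega(A)^2\le C\,\E\,\omega(A-\tilde A)^2 ,
\end{equation}
both for $\omega=\omega_F$ under (R) and for $\omega(t)=\min(1,|t|)$.

\subsection{Two Auxiliary Lemmas}

In this subsection $0<\eps\le1/2$, $j_0=\lceil\log_2(1/\eps)\rceil$ and $m\ge2j_0+3$.

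\begin{lemma}[Covariance bound]\label{lem:cov}
Suppose $D_m(A,A')\le\eps$. Let $g:\R\to[-1,1]$ be monotone. Let $\psi$ be the indicator of an interval, or a $C^1$ function with $\int|\psi'|\le1$. Then
\[
|\Cov(\psi(A),g(A'))|\le4\eps\|g(A')\|_2+2\eps^2 .
\]
\end{lemma}

\begin{proof}
In the second case $\psi(x)=\psi(-\infty)+\int\one\{x>y\}\psi'(y)\,dy$, so it suffices to treat indicators. Consider the levels $0$ and $\pm2^{-j}$ for $0\le j\le j_0$. For $\xi\in(0,1)$, round a number $y$ lying between consecutive levels $l<l'$ up if $(y-l)/(l'-l)>\xi$, and down otherwise. Let $g_\xi$ be the rounding of $g$. It is monotone and takes at most $m$ values. Moreover $|g_\xi|\le2|g|+\eps$ and $\int_0^1g_\xi\,d\xi=g$.

The function $\phi=\psi\otimes g_\xi$ is constant on the cells of a table of size at most $m\times m$. Let $P$ be the joint law on this table and $Q$ the product of its marginals. By Cauchy--Schwarz,
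\[
|\E_P\phi-\E_Q\phi|\le h(P,Q)\big(\|\phi\|_{L^2(P)}+\|\phi\|_{L^2(Q)}\big)\le2\eps\|g_\xi(A')\|_2 .
\]
Average over $\xi$.
\end{proof}

\begin{lemma}[Truncated second moment]\label{lem:tail}
Let $A,A'$ be independent, where $A$ has median zero and $\P(|A'|\le K)\ge1/2$. Suppose that a third variable $A''$ satisfies
\[
\E\min(1,|A''-A|)\le K\eps^2\qquad\text{and}\qquad D_m(A+A',A'')\le\eps .
\]
Then $\E\min(1,A^2)\le C_K\eps^2$.
\end{lemma}

\begin{proof}
Let $g(x)=\frac12\E[\tanh(A'+x)-\tanh A']$. This function is increasing, $1$-Lipschitz and bounded by $1$, with $g(0)=0$ and $|g(x)|\ge c_K\min(1,|x|)$. The variable $g(A)$ has median zero, and a mean lies within one standard deviation of a median. Hence
\[
\|g(A)\|_2^2\le2\Var g(A)=\Cov\big(\tanh(A+A'),g(A)\big).
\]
Replacing $g(A)$ by $g(A'')$ changes both this covariance and the second moment by $O(K\eps^2)$. Lemma~\ref{lem:cov} therefore gives $\|g(A)\|_2^2\le C_K(\eps\|g(A)\|_2+\eps^2)$, and the claim follows.
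\end{proof}

\subsection{Proof of Theorem~\ref{thm:ds}}

Suppose that (a) or (b) fails for every $C$, and take a sequence of counterexamples with $C\to\infty$. We suppress the index. All limits and all $O(\cdot)$ and $o(\cdot)$ symbols refer to this sequence, and we pass to subsequences freely. The left sides of both conclusions are at most $2$, so $\eps\to0$. Also $m/\log(1/\eps)\to\infty$, so Lemmas~\ref{lem:cov} and~\ref{lem:tail} apply. By compactness, $F\to F_\infty\in\cF$ weakly. We show that the left side of the conclusion is $O(\eps^2)$, which is a contradiction.

\paragraph{Step 1: $a\to1$, and $Z\to0$ in probability.}
Let $R=U-aV$. For this step only, translate $Z$ so that $\P(0\le Z\le L)\ge1/8$. This does not affect $D_m(V,R)$. On every rectangle, the law of $(V,R)$ is within $\eps$ of the product of its marginals.

Let the law of $Z$ converge vaguely to a measure $\mu$, of mass $|\mu|\in[1/8,1]$. Since $U$ is tight, the law of $V$ converges vaguely to the atomless measure $\nu=F_\infty*\mu$.

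Suppose $|a|\to\infty$. Then $-R/a=V-U/a$ differs from $V$ by a term that tends to zero in probability. It follows that $\nu(I)=\nu(I)^2$ for every bounded interval $I$, which is impossible for a nonzero atomless measure. So we may assume that $a\to a_\infty\in\R$, and that the law of $R$ converges vaguely to a measure $\nu'$.

The linear maps $(u,z)\mapsto(u+z,\,u-a(u+z))$ converge to an invertible map. Thus the image of $F_\infty\otimes\mu$ under the limit map equals $\nu\otimes\nu'$. Comparing masses gives $|\nu'|=1$. For independent $U_\infty\sim F_\infty$ and $Z_\infty\sim\mu/|\mu|$, we conclude that
\[
U_\infty+Z_\infty\quad\text{is independent of}\quad(1-a_\infty)U_\infty-a_\infty Z_\infty .
\]
The Darmois--Skitovich theorem gives $a_\infty=1$. Then $U_\infty+Z_\infty$ is independent of $Z_\infty$. Distinct shifts of a probability law are distinct, so $Z_\infty$ is constant.

Since $|\nu'|=1$, the variable $R$ is tight. So are $V=(U-R)/a$ and $Z=V-U$. Therefore $Z$ converges to a constant in probability. With the original centering at the median, $Z\to0$.

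From now on, set
\[
\kappa=\frac{1-a}{a}\to0,\qquad Z'=-R/a=Z-\kappa U,\qquad\text{so that}\quad D_m(V,Z')\le\eps .
\]
Choose $z>0$ with $\P(|Z|\le z)=1/2$, so that $z\to0$. Put $Y=Z/z$ and $t=\kappa/z$. Then $Z'/z=Y-tU$.

\paragraph{Step 2: $t\to0$.}
Otherwise $|t|\ge c>0$ along a subsequence. The variable $U-Y/t$ is a multiple of $Z'$. By Lemma~\ref{lem:cov} and $V-U\to0$,
\[
\Cov\big(\tanh U,\ \tanh(U-Y/t)\big)\to0 .
\]
Since $U$ is independent of $Y$, this covariance is the average of the conditional covariances given $Y$. Each is nonnegative, because both functions increase in $U$. On the event $|Y|\le1$ they are bounded away from zero, because $|Y/t|\le1/c$ and $F\to F_\infty$. This event has probability $1/2$, a contradiction.

\paragraph{Step 3: large values of $Z$ are rare.}
We show that, for every fixed $v\in(0,1]$,
\begin{equation}\label{eq:large}
\P(|Z|>v)=O(\eps^2+\kappa^2).
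\end{equation}
Choose $y$ with $F_\infty(-\infty,y-v/2]<F_\infty(-\infty,y]$. Then choose $K$ so large that
\[
p_0:=\frac{F_\infty(-\infty,y-v/2]}{F_\infty[-K,K]}\ <\ p_1:=F_\infty(I),\qquad I=[-K,y].
\]
Let $r(x)=\min\{1,(2x/v-1)_+\}$. This function is Lipschitz, and is constant on each side of $[v/2,v]$. Since $Z'=Z-\kappa U=(1+\kappa)Z-\kappa V$, we have $r(Z')=r(Z)+O(|\kappa|)$ uniformly on each of the events $\{|U|\le K\}$ and $\{V\in I\}$.

Put $\chi=\|r(Z')\|_2$. Independence of $U$ and $Z$ gives
\begin{align*}
F[-K,K]^{1/2}\,\|r(Z)\|_2&\le \chi+O(|\kappa|),\\
\|\one_I(V)\,r(Z)\|_2&\le F(-\infty,y-v/2]^{1/2}\,\|r(Z)\|_2 .
\end{align*}
Hence $\|\one_I(V)r(Z')\|_2\le(\sqrt{p_0}+o(1))\chi+O(|\kappa|)$. Apply Lemma~\ref{lem:cov} with $\psi=\one_I$ and $g=r^2$. As $\P(V\in I)\to p_1$, we obtain
\[
(p_1+o(1))\chi^2\le\big((\sqrt{p_0}+o(1))\chi+O(|\kappa|)\big)^2+O(\eps \chi+\eps^2).
\]
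Since $p_0<p_1$, this gives $\chi=O(\eps+|\kappa|)$. Thus $\P(Z>v)\le\|r(Z)\|_2^2=O(\eps^2+\kappa^2)$. The same argument for $(-U,-Z)$ proves \eqref{eq:large}.

\paragraph{Step 4: the first-order terms cannot cancel.}
Let $\bar Z$ be $Z$ clipped to $[-1,1]$, and let $S=\E|\bar Z|+|t|+\eps$. We show that $S=O(\eps)$. Eventually $|\kappa|\le|t|$, so \eqref{eq:large} gives $\E\bar Z^2\le v\,\E|\bar Z|+O(\eps^2+t^2)$ for every fixed $v$. Therefore
\begin{equation}\label{eq:small}
\E\bar Z^2+t^2=o(S).
\end{equation}

We use Stein's characterization of the Gaussian law. Under $F_\infty$, the three functionals
\[
\psi\mapsto\E\psi(U),\qquad\psi\mapsto\E\psi'(U),\qquad\psi\mapsto\E[U\psi(U)]
\]
are linearly independent on $C_c^\infty(\R)$. Indeed, a linear relation says that the density satisfies $c_2f'=(c_1+c_3u)f$ on $\R$ in the sense of distributions. If $c_2=0$, the relation is trivial. Otherwise $f$ is the exponential of a polynomial of degree at most two, and hence Gaussian.

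Fix three test functions on which these functionals form an invertible matrix. The corresponding matrix for $F$ converges to it. So there are linear combinations $\psi_1,\psi_2$, with bounded coefficients, on which the three functionals under $F$ take the values $(0,1,0)$ and $(0,0,1)$.

Let $\psi\in\{\psi_1,\psi_2\}$ and $\sigma(y)=\tanh y-\E\tanh Y$. Then, pointwise,
\[
\psi(U+Z)\sigma(Y-tU)=\psi(U)\sigma(Y)+\bar Z\psi'(U)\sigma(Y)-tU\psi(U)\sigma'(Y)+O(\bar Z^2+t^2).
\]
For $|Z|\le1$ this is Taylor's formula, since the displayed terms vanish unless $U$ is in a fixed bounded set. For $|Z|>1$ it holds because all terms are bounded. Also, $\E\psi(V)=O(\E|\bar Z|)$, and $\E\sigma(Y-tU)=o(1)$ by Step 2. Taking expectations and using Lemma~\ref{lem:cov} and \eqref{eq:small}, we find
\begin{equation}\label{eq:linear}
\E\psi'(U)\cdot\Cov(\bar Z,\tanh Y)-t\,\E[U\psi(U)]\cdot\E\sigma'(Y)=O(\eps)+o(S).
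\end{equation}

Here $\E\sigma'(Y)\ge1/(2\cosh^21)$. Next, write
\[
\Cov(\bar Z,\tanh Y)=\tfrac12\E\big[(\bar Z-\tilde{\bar Z})(\tanh Y-\tanh\tilde Y)\big].
\]
The integrand is nonnegative. Restricting to the event that $|Y|\ge1$ and $\tilde Y$ has the opposite sign gives
\[
\Cov(\bar Z,\tanh Y)\ge\tfrac14\tanh(1)\,\E\big[|\bar Z|\,\one\{|Z|\ge z\}\big]\ge\tfrac18\tanh(1)\,\E|\bar Z| .
\]
So \eqref{eq:linear} with $\psi_1$ bounds $\E|\bar Z|$, and with $\psi_2$ it bounds $|t|$. This yields $S=O(\eps)+o(S)$, that is, $S=O(\eps)$. Since $z\le2\E|\bar Z|$ eventually, we have proved
\begin{equation}\label{eq:first}
\E|\bar Z|+z+|t|=O(\eps),\qquad\P(|Z|>1)=O(\eps^2).
\end{equation}

\paragraph{Step 5: truncated second moments.}
By \eqref{eq:first},
\[
\E\min(1,|tZ|)\le|t|\,\E|\bar Z|+\P(|Z|>1)=O(\eps^2).
\]
Lemma~\ref{lem:tail} with $(A,A',A'')=(-tU,\,Y,\,-tV)$ now gives
\begin{equation}\label{eq:second}
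\E\min(1,t^2U^2)=O(\eps^2).
\end{equation}
In turn, \eqref{eq:first} and \eqref{eq:second} give
\[
\E\min(1,|\kappa U|)\le z\,\E\min(1,|tU|)+\P(|tU|>1)=O(\eps^2).
\]
Lemma~\ref{lem:tail} with $(A,A',A'')=(Z,U,Z')$ gives $\E\min(1,Z^2)=O(\eps^2)$. This proves (a).

\paragraph{Step 6: the full modulus.}
Now assume (R) and $m/(k(\eps)\log^2(1/\eps))\to\infty$. Write $\omega=\omega_F$ and $\Phi=\|\omega(Z)\|_2$. The idea is to blur $Z'$ slightly. By \eqref{eq:second} the blur hides the term $\kappa U$, and by (R) it loses only a small fraction of $\Phi$.

Fix $\theta\in(0,1/3]$, to be chosen at the end. In this step, constants written $C$ do not depend on $\theta$, while $O(\cdot)$ may. Put $z_*=\max(z,\eps^{1/\gamma})$, which is eventually at most $1$. Since $\P(|Z|\ge z)=1/2$, Lemma~\ref{lem:modulus}(ii) and (R) give
\[
\omega(z_*)\le C(\Phi+\eps).
\]
Using an equally spaced grid on $[-z_*,z_*]$ and a geometric grid outside it, choose a nondecreasing step function $\Pi$ on $\R$ with $O(\log(1/\eps))$ values such that
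\[
|\Pi(x)-x|\le\theta\max(|x|,z_*)\qquad\text{for }|x|\le2.
\]
Let $\xi$ be independent of $(U,Z)$, with density $\cos^2(\pi x/2)$ on $[-1,1]$. Its square root has a square-integrable derivative, so the shift modulus of $\xi$ is at most $C\min(1,|x|)$. Define
\[
W=\Pi(Z+\theta z_*\xi),\qquad W'=\Pi(Z'+\theta z_*\xi).
\]
On $\{|Z|\le1\}$ we have $|W-Z|\le3\theta\max(|Z|,z_*)$. By (R) and \eqref{eq:first},
\begin{equation}\label{eq:round}
\|\omega(W-Z)\|_2\le C\theta^\gamma\Phi+O(\eps).
\end{equation}

For each pair $x,x'$ of values of $\Pi$, take a partition as in \eqref{eq:bins}, translated to apply to $F_x$ and $F_{x'}$. Let $\cJ$ be their common refinement. It has $O(k(\eps)\log^2(1/\eps))$ intervals, which is eventually at most $m$, and
\begin{equation}\label{eq:capture}
\omega(x-x')\le2h_\cJ(F_x,F_{x'})+2\eps\qquad\text{for all values }x,x'\text{ of }\Pi .
\end{equation}
Write $[x]$ for the cell of $\cJ$ that contains $x$. We make three comparisons in Hellinger distance.
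\begin{enumerate}
\item The laws of $([U+W],W)$ and $([V],W)$ are within $\|\omega(W-Z)\|_2$. This follows by conditioning on $(Z,\xi)$.
\item The laws of $([V],W)$ and $([V],W')$ are within $O(\eps)$. Indeed, given $(U,Z)$, they differ by a shift of $\xi$ of size $|\kappa U|/(\theta z_*)\le|tU|/\theta$, and \eqref{eq:second} applies.
\item The law of $([V],W')$ is within $\eps$ of the product of its marginals. For each fixed $\xi$, this is implied by $D_m(V,Z')\le\eps$. The first marginal does not depend on $\xi$, so we may average using convexity.
\end{enumerate}
Thus the law of $([U+W],W)$ is within $\Delta=C\theta^\gamma\Phi+O(\eps)$ of $\mathrm{law}([V])\otimes\mathrm{law}(W')$. In particular, the laws of $W$ and $W'$ are within $\Delta$. So the law of $([U+W],W)$ is within $2\Delta$ of $\mathrm{law}([V])\otimes\mathrm{law}(W)$. Since $U$ is independent of $W$, this says that
\[
\|h_\cJ(F_W,\mathrm{law}(V))\|_2\le2\Delta,\qquad\text{and hence}\qquad\|h_\cJ(F_W,F_{\tilde W})\|_2\le4\Delta .
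\]
By \eqref{eq:capture}, $\|\omega(W-\tilde W)\|_2\le8\Delta+2\eps$. Finally, \eqref{eq:sym}, subadditivity and \eqref{eq:round} give
\[
\Phi\le C\|\omega(Z-\tilde Z)\|_2\le C\big(\|\omega(W-\tilde W)\|_2+2\|\omega(W-Z)\|_2\big)\le C\theta^\gamma\Phi+O(\eps).
\]
Choose $\theta$ so that the coefficient of $\Phi$ on the right is at most $1/2$. Then $\Phi=O(\eps)$, which proves (b). \qed

\subsection{Proof of Lemma~\ref{lem:uniform}}

We use the symmetrization argument of Vapnik and Chervonenkis. Fix $m$ and put $p=2q+2$. A pair $(w,u)$ and two interval partitions define a partition $\cJ$ of $\R^d$ into at most $m^2$ cells. Let $\P_n'$ be the empirical law of a second, independent sample. For a fixed $\cJ$,
\[
\E\,h_\cJ(\P_n',\P)^2\le\sum_{c:\,\P(c)>0}\frac{\Var\P_n'(c)}{\P(c)}\le\frac{m^2}n .
\]
By Markov's inequality and the triangle inequality,
\begin{equation}\label{eq:ghost}
\P\Big(\sup_\cJ h_\cJ(\P_n,\P)>x+m\sqrt{2/n}\Big)\le2\,\P\Big(\sup_\cJ h_\cJ(\P_n,\P_n')>x\Big).
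\end{equation}

Condition on the $2n$ points, and exchange the $l$th points of the two samples according to independent random signs $\sigma_l$. For a fixed $\cJ$, let $n_c,n_c'$ be the counts in cell $c$. Their sum $\bar n_c$ does not depend on the signs. If the $l$th pair lies in cells $c,c'$, let $v_l=e_c/\sqrt{\bar n_c}-e_{c'}/\sqrt{\bar n_{c'}}\in\R^{m^2}$. Then
\[
n\,h_\cJ(\P_n,\P_n')^2\le\sum_{c:\,\bar n_c>0}\frac{(n_c-n_c')^2}{\bar n_c}=\Big|\sum_l\sigma_lv_l\Big|^2 .
\]
Every unit vector $y$ satisfies $\sum_l\langle y,v_l\rangle^2\le2$. Hoeffding's inequality and a $1/2$-net of the sphere show that $h_\cJ(\P_n,\P_n')>x$ with probability at most $5^{m^2}e^{-nx^2/16}$.

It remains to count the assignments of the $2n$ points to cells. There are at most $d^p$ coordinate sets of size $\min(p,d)$ that can carry $w$. For each, the weak ordering of the points by $w^\top x$ is determined by the signs of $\binom{2n}2$ linear forms in at most $p$ variables, which gives at most $(4n^2)^p$ orderings. There are at most $(2n+1)^m$ ways to cut an ordering into intervals. The same count applies to $u$. So the right side of \eqref{eq:ghost} is at most
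\[
2\,(4dn^2)^{2p}(2n+1)^{2m}\,5^{m^2}e^{-nx^2/16}.
\]
For a large absolute $C_0$, it follows that $\sup_\cJ h_\cJ(\P_n,\P)\le\eps_m/3$ except with probability $\delta2^{-m}$. Take a union bound over $m\ge2$.

On the resulting event, the empirical and population versions of each table are within $\eps_m/3$, and the products of their marginals are within $\sqrt2\,\eps_m/3$. This proves the first claim. The second follows by taking $m=3$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We treat both cases together. In the regular case, let $\omega_j=\omega_{F_j}$. In the general case, let $\omega_j(t)=\min(1,|t|)$ and read $\eta_0$ for $\eta$. By equivariance, assume $\mu_i=0$ and $s_i=1$. Put $B=I-\Lambda$. Then $BX=U$, and every column of $B$ has $\ell_1$-norm at most $\tau$.

Let $K$ be a large integer and $c_*$ a small constant, chosen in this order and depending only on $\cF$ and $\tau$. Constants written $c,C$ below depend on neither. Put $\eps=c_*\sqrt{\eta(b)}$, and let $m\ge3$ be the number of bins that Theorem~\ref{thm:ds} requires for this $\eps$ and the constant $L$ defined below. Since $\eta(b)\gtrsim b^2$, condition \eqref{eq:n} with a large enough constant ensures that $2\eps_m\le\eps\le1/8$.

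We work on the event of Lemma~\ref{lem:uniform}. On it, every independent pair passes and every passing pair has $D_m\le\eps$. Moreover, for every sparse $w$,
\begin{equation}\label{eq:scales}
\ell_{1/8}(w^\top X)\le s^-(w)\le\ell_{3/8}(w^\top X),\qquad
\ell_{5/8}(w^\top X)\le s^+(w)\le\ell_{7/8}(w^\top X).
\end{equation}
The sample is now fixed, and all probabilities refer to a fresh copy of $X$.

\paragraph{Step 1: the true rows are feasible.}
Write $w^\top X=\sum_jM_jU_j$, so that $w_i=\sum_jM_jB_{ji}$. If $w_i=1$, then $\max_j|M_j|\ge1/\tau$. By \eqref{eq:spread} and \eqref{eq:scales}, $s_i^{\min}\ge1/\tau$. Taking $w$ to be row $i$ of $B$ shows that $s_i^{\min}\le C$.

Row $i$ of $B$ is sparse and has $s^-\le1$. It is pure, because subtracting the $U_i$ term from any $u^\top X$ leaves a variable independent of $U_i$. Distinct rows give independent variables. So the algorithm finds some $T\le\lceil\tau\rceil$, and its output satisfies
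\begin{equation}\label{eq:bounded}
\ell_{1/8}\big((w^i)^\top X\big)\le C\qquad\text{for all }i .
\end{equation}

\paragraph{Step 2: each selected residual is nearly one noise.}
Write $(w^i)^\top X=\sum_jM_{ij}U_j$, and choose $\pi(i)$ with $|M_{i\pi(i)}|\ge1/\tau$. Define
\[
\beta_{ij}=\frac{M_{ij}}{M_{i\pi(i)}},\qquad Z_i=\sum_{j\ne\pi(i)}\beta_{ij}U_j-z_i,\qquad V_i=U_{\pi(i)}+Z_i,
\]
where $z_i$ is chosen so that $Z_i$ has median zero. Then $V_i$ is an invertible affine function of $(w^i)^\top X$. By \eqref{eq:spread} and \eqref{eq:bounded}, we have $|M_{i\pi(i)}|\le C$ and $\ell_{1/8}(Z_i)\le L$, where $L$ depends only on $\cF$ and $\tau$.

Apply the purity of $w^i$ with $u$ equal to row $\pi(i)$ of $B$. It gives an $a$ with $D_m(V_i,U_{\pi(i)}-aV_i)\le\eps$. Either $Z_i=0$, or $Z_i$ has a density and Theorem~\ref{thm:ds} applies. In both cases,
\begin{equation}\label{eq:Zi}
\E\,\omega_{\pi(i)}(Z_i)^2\le C\eps^2,\qquad\text{and so}\qquad\P(|Z_i|>x)\le C\eps^2/x^2\quad\text{for }0<x\le1.
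\end{equation}

Fix $j\ne\pi(i)$. Resampling only $U_j$ changes $Z_i$ by $\beta_{ij}(\tilde U_j-U_j)$ and preserves its law. By subadditivity, \eqref{eq:Zi} and \eqref{eq:sym},
\[
\E\,\omega_{\pi(i)}(\beta_{ij}U_j)^2\le C\eps^2 .
\]
If $|\beta_{ij}|\ge b/K$, then subadditivity and monotonicity up to a constant give
\[
\eta(b)\le K^2\,\E\,\omega_{\pi(i)}(bU_j/K)^2\le CK^2\eps^2=CK^2c_*^2\,\eta(b).
\]
This is false for small $c_*$. Therefore
\begin{equation}\label{eq:offdiag}
|M_{ij}|\le Cb/K\qquad\text{for all }i\text{ and all }j\neq\pi(i).
\end{equation}

\paragraph{Step 3: $\pi$ is the identity.}
By \eqref{eq:Zi} and equicontinuity, the events $\{V_i\le0\}$ and $\{U_{\pi(i)}\le0\}$ differ with probability at most $1/100$ when $c_*$ is small. If $\pi(i)=\pi(i')$ for some $i\neq i'$, the indicators of $\{V_i\le0\}$ and $\{V_{i'}\le0\}$ would have covariance at least $1/5$. But $(w^i,w^{i'})$ passes, so this covariance is at most $\eps\le1/8$. Hence $\pi$ is a permutation.

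In the identity $1=w^i_i=\sum_jM_{ij}B_{ji}$, the terms with $j\ne\pi(i)$ total at most $C\tau b/K$ in absolute value. This is less than $1$ for large $K$. So $B_{\pi(i),i}\ne0$, which means that $\pi(i)=i$ or that $i\to\pi(i)$ is an edge. A nontrivial cycle of $\pi$ would be a directed cycle of $\cG$. Thus $\pi$ is the identity.

\paragraph{Step 4: weights and edges.}
The same identity now gives $|M_{ii}-1|\le Cb/K$. Since $I-\widehat\Lambda=MB$, we have $\Lambda-\widehat\Lambda=(M-I)B$. With \eqref{eq:offdiag}, this yields
\[
\max_{i,j}|\widehat\Lambda_{ij}-\Lambda_{ij}|\le Cb/K\le b/2 .
\]

For large $K$ and small $c_*$, we also have $M_{ii}\in[2/3,4/3]$ and $\P(|Z_i|>1/4)\le1/16$. By \eqref{eq:spread}, \eqref{eq:scales} and $\ell_{1/2}(U_i)=1$,
\[
c\le s^-(w^i)\le2,\qquad2/3\le s^+(w^i)\le C .
\]
An edge with $|\Lambda_{ij}|\ge b$ has $|\widehat\Lambda_{ij}|s^+(w^j)\ge b/3>(b/8)s^-(w^i)$, so it is kept. A non-edge has $|\widehat\Lambda_{ij}|s^+(w^j)\le Cb/K$, which is less than $(b/8)s^-(w^i)$ for large $K$, so it is dropped. \qed

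\subsection{Proof of Corollary~\ref{cor:rate}}

For the lower bound, use Proposition~\ref{prop:lower} with $\lfloor d/2\rfloor/(8\delta)\ge d/(24\delta)$ and $d/\delta\ge200$.

For the upper bound, put $x=\log(d/\delta)$ and $y=\log(e/b)$, and take $n=\lceil C'qx/\eta(b)\rceil$. Since $\eta(b)\gtrsim b^2$,
\[
\log n\lesssim\log C'+\log q+\log x+y .
\]
The number $m_b$ is finite and does not depend on $d$, and we may assume $q\le d$. So, once $d$ is large in terms of $m_b$ and $y$, the right side of \eqref{eq:n} is $O(qx\log C')$. Thus \eqref{eq:n} holds for a large constant $C'$.

Under the condition of Lemma~\ref{lem:modulus}(iii), $m_b^2\lesssim y^6$, and the same estimate holds as soon as $x\ge y^7$. For arbitrary $d$, take $n=\lceil C'qxy^7/\eta(b)\rceil$. The right side of \eqref{eq:n} is then $O(qxy^7\log C')$. \qed

\section{Calculations for the Examples}\label{app:examples}

\subsection{The Entries of Table~\ref{tab:rates}}

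Centering and rescaling affect only the constants below. The Laplace and Student laws have finite Fisher information, so $\omega_F(t)\le|t|\,\|(\sqrt f)'\|_{L^2}$. With Lemma~\ref{lem:modulus}(i), this gives $\omega_F(t)^2\asymp\min(1,t^2)$.

For a Gamma law with shape $\alpha<2$ on $[0,\infty)$ and $0<t\le1$,
\[
F[0,t]\le\omega_F(t)^2\le2F[0,2t]+t^2\int_t^\infty\big((\sqrt f)'\big)^2 .
\]
Both bounds are of order $t^\alpha$. The same argument covers the half-Cauchy law, with $\alpha=1$. The uniform law on $[0,1]$ has $\omega_F(t)^2=2\min(1,|t|)$.

In every case $\omega_F(t)^2\asymp\min(1,|t|^\alpha)$ for some $\alpha\in(0,2]$. So (R) holds, and $\eta(b)\asymp\E\min(1,|bU|^\alpha)$. This is of order $b^\alpha$ if $\E|U|^\alpha<\infty$. If $\P(|U|>x)\asymp x^{-\nu}$, it is of order $b^\nu$ for $\nu<\alpha$ and of order $b^\alpha\log(1/b)$ for $\nu=\alpha$.

For each of these laws, the support is an interval on which $f'/f$ is piecewise rational. Hence the derivative of $\log(f/f_t)$ is piecewise rational, with the number of pieces and the degrees bounded uniformly in $t$. This verifies the condition of Lemma~\ref{lem:modulus}(iii).

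\subsection{Proof of Proposition~\ref{prop:risk}}

Let $Q_b=\log f(X_1)-\log f(X_2)$. The method errs when the sample mean of $Q_b$ is negative.

For standard Laplace noise and $0<b<1$, the density of $X_2$ is $(f(x)-bf(x/b))/(1-b^2)$. Hence
\[
\E Q_b=\E|X_2|-1=\frac{b^2}{1+b}.
\]
For standard Cauchy noise, $X_2$ is Cauchy with scale $1+b$. A Cauchy variable $A$ with scale $s$ has $\E\log(1+A^2)=2\log(1+s)$, a formula also used by \citet{shah26}. So $\E Q_b=2\log(1+b/2)$.

In both cases the fourth moments of $Q_b$ are bounded, and $\Var Q_b\to2\Var\log f(N_1)>0$. The hypotheses give $\sqrt n\,\E Q_b\to0$. By the Berry--Esseen theorem, the sample mean is negative with probability tending to $1/2$. \qed

\end{document}
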